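# Harmonic Sampling from Infinity: Zero-Parameter Flows on Non-Compact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Harmonic Sampling draws from a density on a compact manifold by reversing the heat flow, starting from the uniform distribution. Its authors ask for a version on non-compact spaces, where heat escapes to infinity and no uniform distribution exists. We solve this problem on every symmetric space of non-compact type, including all hyperbolic spaces and the positive definite matrices of determinant one. The probability flow can be started at infinity: almost every pair of a boundary point and a Gaussian fluctuation determines exactly one trajectory. If the boundary point follows the harmonic measure of the target, the trajectory ends at an exact sample. This holds in every rank and for every probability measure, with no smoothness or moment assumption. The harmonic measure is a single Helgason–Fourier mode, and no target-independent prior can replace it. For regular targets, the flow is smooth on a finite time horizon and its spectral truncations converge super-algebraically. The construction extends to convex cocompact hyperbolic manifolds.

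## 1. Introduction

Many geometric data live on non-compact manifolds. Hierarchies are embedded in hyperbolic space, and covariances are positive definite matrices. Like spheres and unitary groups, these spaces have an explicit Fourier analysis, so one may hope to sample on them without training a network.

On a compact manifold, Katsman & Gilbert (2026) do this by expanding the target $\nu$ in Laplace eigenfunctions, solving the heat equation $\partial_\tau u=\Delta u$, and integrating

$$\dot x=-\nabla\log u(\tau,x)\tag{1}$$

backward from equilibrium. They leave open the extension to non-compact manifolds through the Helgason–Fourier transform.

The main obstacle is the initial condition at $\tau=\infty$. On a compact manifold, and in Euclidean space after rescaling, the heat flow forgets its initial data. In negative curvature it does not (Vázquez, 2022). Moreover, knowing the large-time density does not define a flow. Mass escapes at linear speed through exponentially growing volume, and one must decide which features of an escaping trajectory converge and whether they determine it.

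We show that two features suffice: the limiting direction $b$, and the fluctuation $z$ of the radial position on the scale $\sqrt\tau$. Our contributions are as follows:

(i) For every probability measure on every symmetric space of non-compact type, we construct the flow from infinity and prove that it is unique, exact and isometry-equivariant. For smooth positive targets, almost every trajectory is determined by $(b,z)$ (Theorem 1).

(ii) For regular targets, a change of variables makes the flow smooth up to infinity (Theorem 2), and frequency truncation converges super-algebraically (Theorem 4).

(iii) We rule out target-independent priors and compute the limiting output of the heat-kernel prior (Theorem 3).

(iv) We extend exact sampling to convex cocompact hyperbolic manifolds (Theorem 5).

## 2. Related Work

**Heat Flow Transport** Equation 1 goes back to Otto & Villani (2000) and Kim & Milman (2012), and is the probability flow of Song et al. (2021). In Euclidean space, Chewi et al. (2026) construct the limiting map for all targets with finite second moment. The manifold constructions of Fathi et al. (2024) and Katsman & Gilbert (2026) use a diffusion with an equilibrium probability measure. Our diffusion has none.

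**Generative Models on Non-Compact Manifolds** De Bortoli et al. (2022) create an equilibrium by adding a confining drift, which gives up isometry equivariance and the Fourier solution. Lou et al. (2023) exploit heat kernels of symmetric spaces, and Chen & Lipman (2023) use geodesic interpolation. These methods learn their vector fields.

**Heat Asymptotics on Symmetric Spaces** The boundary behaviour and radial fluctuations of Brownian motion are classical (Furstenberg, 1963; Babillot, 1994). Vázquez (2022) and Anker et al. (2023) show that non-radial solutions need not approach the heat kernel in $L^1$. Closest to us, Papageorgiou (2024) identifies the correcting mass function for weighted $L^1$ data; it is our $\omega_\nu$. Cañizo et al. (2026) study sharp directional asymptotics in hyperbolic space. The role of $\omega_\nu$ in the large-time *density* is therefore known. Our results concern the deterministic *trajectories*.

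We borrow the general strategy of solving from infinity from scattering theory; compare Römer et al. (2005) on Bohmian trajectories. Lemma 1 is in the spirit of the translation representation of Lax & Phillips (1976).

## 3. Background

### 3.1. Symmetric Spaces

We follow Helgason (1984; 1994). Let $X=G/K$ be a symmetric space of non-compact type, where $G$ is the identity component of the isometry group. Put $o=eK$, $|x|=d(o,x)$ and $|g|=|go|$.

Fix an Iwasawa decomposition $G=KAN$ with $A=\exp\mathfrak a$, and let $\bar N=\exp\bar{\mathfrak n}$ be opposite to $N$. The rank is $\ell=\dim\mathfrak a$. The positive roots $\alpha$, of multiplicities $m_\alpha$, define the chamber $\mathfrak a^+$ and

$$\rho=\tfrac12\sum_\alpha m_\alpha\alpha\in\mathfrak a^+,\qquad \sigma(H)=\min_\alpha\alpha(H).$$

Define $I(g)\in\mathfrak a$ and $\kappa(g)\in\overline{\mathfrak a^+}$ by $g\in Ke^{I(g)}N$ and $g\in Ke^{\kappa(g)}K$. Then $|I(g)|\le|\kappa(g)|=|g|$.

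Let $M$ be the centralizer of $A$ in $K$. The *boundary* is the compact manifold $B=K/M=G/MAN$, with uniform probability $db$. We always write $b=kM$. In polar coordinates $x=ke^Ho$, we normalize volume as

$$dx=\delta(H)\,dH\,db,\qquad \delta(H)=\prod_\alpha(2\sinh\alpha(H))^{m_\alpha},\qquad H\in\mathfrak a^+.$$

The Busemann function and Poisson kernel are

$$\beta(go,b)=-I(g^{-1}k),\qquad P(y,b)=e^{2\langle\rho,\beta(y,b)\rangle}.$$

We have $g_*db=P(go,b)\,db$, and $P(\cdot,b)$ is fixed by the heat semigroup. In real hyperbolic space $\mathbb H^n$, $\ell=1$, $\rho=(n-1)/2$ and $B=S^{n-1}$.

### 3.2. Heat Kernels and Representations

Let $h_\tau(y,x)$ be the heat kernel. We use three standard results.

**(F1) Harish-Chandra expansion** (Helgason, 1984, Ch. IV; Anker & Ji, 1999). For $\sigma(H)\ge1$,

$$h_\tau(o,e^Ho)=\frac1{(2\pi)^{\ell}}\int_{\mathfrak a}\frac{e^{-\tau(|\lambda|^2+|\rho|^2)+\langle i\lambda-\rho,H\rangle}}{\mathbf c(-\lambda)}\sum_q a_q(\lambda)e^{-q(H)}\,d\lambda.$$

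Here $q$ runs over non-negative integer combinations of simple roots, $a_0=1$ and $\mathbf c(-i\rho)=1$. On the tube $\mathfrak a+i\overline{\mathfrak a^+}$, the functions $\mathbf c(-\lambda)^{-1}$ and $a_q(\lambda)$ are holomorphic, the first grows at most polynomially, and $|a_q|\le C(1+|q|)^C$.

**(F2) Highest weights** (Benoist & Quint, 2016, Ch. 6). There are $\ell$ finite-dimensional representations $\pi$ of $G$ whose highest restricted weights $\chi$ form a basis of $\mathfrak a^*$ and have one-dimensional weight spaces. Each has a $K$-invariant inner product with orthogonal weight spaces. For a unit highest weight vector $v$,

$$\|\pi(g)\|=e^{\chi(\kappa(g))},\qquad|\pi(g)v|=e^{\chi(I(g))}.$$

**(F3) Parabolic estimates** (Li & Yau, 1986; Hamilton, 1993; Kotschwar, 2007). On a complete manifold of bounded geometry:

- A heat solution with $0<u\le L$ for $\tau\in[s,s+1]$ satisfies $(\tau-s)|\nabla\log u|^2\le C\log(L/u)$ there.
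- $h_\tau(y,x)\le C_r\,h_{\tau+1}(y,x')$ when $\tau\ge1$ and $d(x,x')\le r$.
- $h_\tau\le C_s$ for $\tau\ge s>0$, and $\|\nabla h_\tau(y,\cdot)\|_1\le C\tau^{-1/2}$ for $\tau\le1$.

## 4. Methodology: Exact Sampling from Infinity

### 4.1. Helgason–Fourier Decomposition of the Target

Let $\nu$ be any Borel probability measure on $X$, and let $u(\tau,x)=\int h_\tau(y,x)\,\nu(dy)$. With $\hat\nu(\lambda,b)=\int e^{\langle\rho-i\lambda,\beta(y,b)\rangle}\nu(dy)$ and $W$ the Weyl group, Fourier inversion reads

$$u(\tau,x)=\frac{1}{(2\pi)^\ell|W|}\int_{\mathfrak a}\int_B e^{-\tau(|\lambda|^2+|\rho|^2)}\,\hat\nu(\lambda,b)\,e^{\langle\rho+i\lambda,\beta(x,b)\rangle}\frac{db\,d\lambda}{|\mathbf c(\lambda)|^2}.\tag{2}$$

On a compact manifold, the mode with eigenvalue zero is a constant. Here the eigenvalue vanishes at the imaginary frequency $i\rho$, and the conserved mode is a probability density on $B$, the *harmonic measure*

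$$\omega_\nu(b)=\hat\nu(i\rho,b)=\int P(y,b)\,\nu(dy).$$

### 4.2. The Heat Flow near Infinity

Define the real function $p_\tau$ and the profile $f_\tau$ by

$$p_\tau(H)=\frac1{(2\pi)^{\ell}}\int_{\mathfrak a}\frac{e^{-\tau|\lambda|^2+i\langle\lambda,H-2\tau\rho\rangle}}{\mathbf c(-\lambda-i\rho)}\,d\lambda,\qquad f_\tau(b,H)=\int P(y,b)\,p_\tau(H-\beta(y,b))\,\nu(dy).$$

Whenever $\omega_\nu(b)<\infty$, the profile solves the Euclidean equation $\partial_\tau f=\Delta_Hf-2\langle\rho,\nabla_Hf\rangle$.

**Lemma 1** (Flat Reduction)**.** *There are $C,c>0$, depending only on $X$, such that for every $\nu$ and every $\tau\ge1$,*

$$\int_B\int_{\mathfrak a}\big|\mathbf 1_{\mathfrak a^+}(H)\,\delta(H)\,u(\tau,ke^Ho)-f_\tau(b,H)\big|\,dH\,db\le Ce^{-c\tau}.$$

*Proof.* See Appendix A.1.

Because the error is exponentially small and uniform in $\nu$, it can be turned into pointwise control along almost every direction.

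### 4.3. Exact Sampling

Let $\gamma$ be the standard Gaussian density on $\mathfrak a$, let $\Phi_{T\to\tau}$ be the flow of Eq. 1, and put

$$\Xi_T(b,z)=k\exp\big(2T\rho+\sqrt{2T}\,z\big)o.$$

A curve $x(\tau)$ has *asymptotic data* $(b,z)\in B\times\mathfrak a$ if, for some $H(\tau)\in\mathfrak a$,

$$d\big(x(\tau),ke^{H(\tau)}o\big)\to0\quad\text{and}\quad\frac{H(\tau)-2\tau\rho}{\sqrt{2\tau}}\to z\qquad\text{as }\tau\to\infty.$$

**Theorem 1** (Exact Sampling from Infinity)**.** *Let $\nu$ be any Borel probability measure on $X$.*

*(i) For almost every $b$ and every $z$, exactly one solution $x_{b,z}:(0,\infty)\to X$ of Eq. 1 has asymptotic data $(b,z)$. It is given by $x_{b,z}(\tau)=\lim_{T\to\infty}\Phi_{T\to\tau}(\Xi_T(b,z))$.*

*(ii) If $(b,z)\sim\omega_\nu\otimes\gamma$, then $x_{b,z}(\tau)$ has density $u(\tau,\cdot)$. The limit $S_\nu(b,z)=\lim_{\tau\downarrow0}x_{b,z}(\tau)$ exists almost surely, and its law is exactly $\nu$.*

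*(iii) If $\nu$ has a smooth positive density, then $S_\nu$ is injective, and the forward trajectory of almost every $x\in X$ has asymptotic data $S_\nu^{-1}(x)$.*

*(iv) For each $g\in G$, $S_{g_*\nu}(gb,z)=g\,S_\nu(b,z)$ almost everywhere.*

*Proof.* See Appendix A.2.

### 4.4. A Smooth Flow on a Finite Horizon

Call a smooth density $\nu$ *regular* if $\nu(y)\ge ce^{-C|y|^2}$, and if $\nu$ and all its iterated derivatives along Killing fields decay faster than every exponential. Riemannian Gaussians and their finite mixtures are regular. Introduce the variables

$$t=(2\tau)^{-1/2},\qquad H=2\tau\rho+z/t,\qquad U(t,b,z)=t^{-\ell}e^{2\langle\rho,H\rangle}u(\tau,ke^Ho).\tag{3}$$

The metric of $X$ is $|dH|^2+g_H$, where the metric $g_H$ on $B$ carries the factor $\sinh^2\alpha(H)$ in the directions of the root $\alpha$. For $H\in\mathfrak a^+$, Eq. 1 becomes

$$\frac{dz}{dt}=\frac1t\nabla_z\log\frac U\gamma,\qquad\frac{db}{dt}=\frac1{t^3}\operatorname{grad}_{g_H}\log U.\tag{4}$$

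**Theorem 2** (Smoothness at Infinity)**.** *If $\nu$ is regular, then $\omega_\nu$ is smooth and positive, and the field in Eq. 4 extends to a $C^\infty$ field at $t=0$. For every $(b,z)$, its solution starting from $(b,z)$ at $t=0$ is $x_{b,z}$. The map $S_\nu$ is a diffeomorphism from $B\times\mathfrak a$ onto an open set whose complement in $X$ is null and non-empty.*

*Proof.* See Appendix A.3.

### 4.5. Necessity of the Harmonic Prior

**Theorem 3** (Prior Mismatch)**.** *Let $\mu,\nu$ be regular, with flows $\Phi^\mu,\Phi^\nu$. For every $T>0$ and every probability measure $Q$ on $X$,*

$$\mathrm{TV}\big((\Phi^\mu_{T\to0})_*Q,\mu\big)+\mathrm{TV}\big((\Phi^\nu_{T\to0})_*Q,\nu\big)\ge\mathrm{TV}(\omega_\mu,\omega_\nu).$$

*For $\mu=g_*\nu$, the right side tends to $1$ as $|g|\to\infty$. For $Q=h_T(o,\cdot)$, the output $(\Phi^\nu_{T\to0})_*Q$ converges weakly, as $T\to\infty$, to the density $\nu(x)/\omega_\nu(b(x))$, where $b(x)$ is the boundary component of $S_\nu^{-1}(x)$.*

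*Proof.* See Appendix A.4.

### 4.6. The Sampling Procedure

For a regular target, the procedure has no trainable parameters.

1. **Boundary draw:** Sample $b\sim\omega_\nu$ by compact Harmonic Sampling on $B$ (Katsman & Gilbert, 2026), which applies to smooth positive densities. Independently draw $z\sim\gamma$.
2. **Entry from infinity:** Solve Eq. 4 from $t=0$ to a small $t_0>0$.
3. **Interior flow:** Solve Eq. 1 from $\tau=1/(2t_0^2)$ to $\tau=0$.

## 5. Examples

The following computations are exact; we report no numerical experiments.

### 5.1. Hyperbolic Space $\mathbb H^3$

Here $\rho=1$ and $\mathbf c(\lambda)=1/(i\lambda)$, so

$$p_\tau(H)=\frac{H}{2\tau}\,\frac{e^{-(H-2\tau)^2/4\tau}}{\sqrt{4\pi\tau}}.$$

Suppose that a regular $\nu$ is radial about a point $y$ with $|y|=r$. Then $\omega_\nu(b)=(\cosh r-\sinh r\cos\theta)^{-2}$, where $\theta$ is the angle at $o$ between $y$ and $b$. By Theorem 3, the heat-kernel prior leaves a total variation bias of $\frac12\|\omega_\nu-1\|_1=\tanh(r/2)$, even at infinite horizon. At $r=1$ this is about $0.46$.

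### 5.2. Positive Definite Matrices

For $n\times n$ positive definite matrices $\Sigma$ of determinant one, $B$ is the manifold of complete flags, and

$$P(\Sigma,b)=\prod_{j=1}^{n-1}\det{}_j(k^T\Sigma^{-1}k)^{-1},$$

where $\det_j$ is the $j$th leading minor. Thus $\omega_\nu$ is the law of the flag spanned by independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\sim\nu$. By Theorem 1(iv), the sampler respects every change of basis $\Sigma\mapsto g\Sigma g^T$ with $\det g=1$.

## 6. Conclusion and Future Work

Harmonic Sampling extends exactly to all symmetric spaces of non-compact type. The uniform prior is replaced by the harmonic measure of the target times a Gaussian whose dimension is the rank. The compact method reappears as the first step, on the boundary.

**Future Work.** Our constants depend on the space, and we do not bound the cost of computing $\hat\nu$ in high dimension. It also remains open whether an analogue of Theorem 1 holds in variable negative curvature.

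## Impact Statement

This work is theoretical, and we foresee no direct societal risks.

# Appendix

## A. Proofs for Exact Sampling from Infinity

Constants $C,c>0$ may change from line to line. Throughout, $t=(2\tau)^{-1/2}$.

### A.1. Proof of Lemma 1 (Flat Reduction)

Let $\bar n$ range over a fixed compact subset of $\bar N$ containing the identity, except in Step 3. Constants depend only on this set and on $X$.

**Step 1: The radial profile.** We have $p_\tau(H)=t^\ell\gamma_t(t(H-2\tau\rho))$, where

$$\gamma_t(z)=(2\pi)^{-\ell}\int_{\mathfrak a}e^{-|\xi|^2/2+i\langle\xi,z\rangle}\,\mathbf c(-t\xi-i\rho)^{-1}\,d\xi.$$

By (F1) and Cauchy's estimates, $\gamma_t(z)$ is smooth on $[0,1]\times\mathfrak a$ with bounded derivatives. Also $\gamma_0=\gamma$ and $\int\gamma_t=1$.

Choose $\eta_0>0$ so that the ball of radius $2\eta_0$ about $\rho$ lies in $\mathfrak a^+$. Shifting the contour by $i\min(|z|,\eta_0/t)\,z/|z|$ gives

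$$|\gamma_t(z)|\le C\exp\big(-\tfrac12\min(|z|^2,\eta_0|z|/t)\big).\tag{5}$$

Hence $\|p_\tau\|_1\le C$, and $\|\gamma_t-\gamma\|_1\to0$ as $t\to0$. For each $\varepsilon>0$, the integral of $|p_\tau|$ over $|H-2\tau\rho|>\varepsilon\tau$ is exponentially small in $\tau$.

Now shift the contour in (F1) by $i\rho$. The term $q=0$ gives $p_\tau$, and summing the others yields

$$e^{2\langle\rho,H\rangle}h_\tau(o,e^Ho)=p_\tau(H)+O(e^{-\sigma(H)}),\qquad\tau\ge1,\ \sigma(H)\ge1.\tag{6}$$

**Step 2: Cartan projections.** For a representation in (F2), let $\Pi$ be the orthogonal projection onto $v$. For $H\in\mathfrak a^+$ we have $\pi(e^H)=e^{\chi(H)}(\Pi+O(e^{-\sigma(H)}))$. Since $\pi(\bar n)-1$ lowers weights, $\Pi\pi(\bar n)=\Pi$. Therefore

$$\|\pi(ge^H\bar n)\|=e^{\chi(H)}\Big(|\pi(g)v|+O\big(\|\pi(g)\|e^{-\sigma(H)}\big)\Big).\tag{7}$$

Also $\|\pi(g)\|\le e^{C_1|g|}|\pi(g)v|$. Taking logarithms for all $\ell$ representations gives, whenever $\sigma(H)-C_1|g|$ is large,

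$$\kappa(ge^H\bar n)=H+I(g)+O(e^{C_1|g|-\sigma(H)}).\tag{8}$$

**Step 3: A uniform shadow estimate.** Let $y=e^Yo$ with $Y\in\overline{\mathfrak a^+}$, and put $g_k=e^{-Y}ke^Y$. The number $|g_k|$ depends only on $b$. We claim that, uniformly in $Y$,

$$\int_{\{|g_k|>r\}}P(y,b)\,db\le Ce^{-cr}.\tag{9}$$

For $s\in AN$, the function $r\mapsto d(se^{rY}o,e^{rY}o)$ is convex and bounded on $[0,\infty)$, hence non-increasing. Thus $|e^{-Y}se^Y|\le|s|$. Likewise $|e^Y\bar ne^{-Y}|\le|\bar n|$ for all $\bar n\in\bar N$.

Let $k'$ be uniform in $K$. Almost surely $k'\in\bar nMAN$ for a unique $\bar n$, and $b=e^Y\cdot k'M$ has law $P(y,b)\,db$. Write $e^Y\bar ne^{-Y}=ks$ with $k\in K$ and $s\in AN$. Then $b=kM$, $|s|\le|\bar n|$ and $g_k=\bar n\,e^{-Y}s^{-1}e^Y$. Hence $|g_k|\le2|\bar n|$.

It remains to bound the tail of $|\bar n|$, whose law does not involve $Y$. Order the eigenspaces of $\operatorname{ad}\rho$ by decreasing eigenvalue. Then $\operatorname{Ad}\bar n$ is the lower unitriangular factor in the block LU decomposition of the orthogonal matrix $\operatorname{Ad}k'$. By Cramer's rule,

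$$e^{c|\bar n|}\le\|\operatorname{Ad}\bar n\|\le C/|D(k')|,$$

where $D$ is the product of the leading block minors. The function $D$ is real-analytic on the compact connected group $K$, and $D(e)=1$. The standard sublevel estimate for analytic functions gives $\mathbb P(|D|<\epsilon)\le C\epsilon^c$. This proves Eq. 9.

**Step 4: Comparison.** By linearity and $K$-invariance, it suffices to treat a point mass at $y=e^Yo$. Fix $\varepsilon>0$ so small that $C_1\varepsilon\le\sigma(\rho)/2$ and $\sigma\ge\sigma(\rho)$ on the ball of radius $2\varepsilon$ about $2\rho$. For a large integer $j$, let $\tau\in[j-1,j+2]$ and

$$\mathcal G_j=\{(b,H):|g_k|\le\varepsilon j,\ |H-\beta(y,b)-2j\rho|\le\varepsilon j\}.$$

Since $I(g_k)=Y-\beta(y,b)$, on $\mathcal G_j$ we have $|H-Y-2j\rho|\le2\varepsilon j$. Hence $\sigma(H)\ge\sigma(H-Y)\ge\sigma(\rho)j$. Applying Eq. 8 to $e^{-Y}ke^H\bar n=g_ke^{H-Y}\bar n$ gives

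$$\kappa(e^{-Y}ke^H\bar n)=H-\beta(y,b)+O(e^{-cj}).$$

As $p_\tau$ and $\nabla p_\tau$ are bounded, Eq. 6 now yields, on $\mathcal G_j$,

$$e^{2\langle\rho,H\rangle}h_\tau(y,ke^H\bar no)=P(y,b)\big[p_\tau(H-\beta(y,b))+O(e^{-cj})\big].\tag{10}$$

The error integrates over $\mathcal G_j$ to $O(j^\ell e^{-cj})$. On this set, $\delta(H)=e^{2\langle\rho,H\rangle}(1+O(e^{-cj}))$.

By Eqs. 5 and 9, the integral of $|f_\tau|$ outside $\mathcal G_j$ is $O(e^{-cj})$. Since $\iint f_\tau=1$, Eq. 10 with $\bar n=e$ shows that the probability density $h_\tau(y,\cdot)$ gives $\mathcal G_j$ mass $1-O(e^{-cj})$. Both functions in the lemma are thus exponentially small outside $\mathcal G_j$ and exponentially close inside it, in $L^1$. Bounded $\tau$ are covered by enlarging $C$. □

**A consequence.** Outside $\mathcal G_j$, where $\sigma(H)\ge1$, the Harnack inequality in (F3) bounds the left side of Eq. 10 by $C\delta(H)h_{\tau+1}(y,ke^Ho)$. We have just shown that this has integral $O(e^{-cj})$ there. So for every $\nu$ and every $\tau\in[j-1,j+1]$,

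$$\int_K\int_{\sigma(H)\ge1}\big|e^{2\langle\rho,H\rangle}u(\tau,ke^H\bar no)-f_\tau(b,H)\big|\,dH\,dk\le Ce^{-cj}.\tag{11}$$

### A.2. Proof of Theorem 1 (Exact Sampling from Infinity)

**Step 1: Completeness.** Away from $\tau=0$, $u$ is bounded by some $L$. By (F3), $\sqrt{\log(2L/u)}$ is Lipschitz in $x$. Hence $|\nabla\log u|\le C(1+|x|)$, locally uniformly in $\tau>0$. The maps $\Phi_{T\to\tau}$ are therefore diffeomorphisms of $X$. By the continuity equation, they carry $u(T,\cdot)$ to $u(\tau,\cdot)$.

**Step 2: Pointwise control along almost every direction.** For fixed $k$, use the global chart $(H,Z)\mapsto ke^He^Zo$ on $\mathfrak a\times\bar{\mathfrak n}$. Give $\bar{\mathfrak n}$ an $M$-invariant Euclidean norm with orthogonal root spaces. Translations in $H$ are isometries, so the metric coefficients do not depend on $H$.

On functions of $H$ alone, the Laplacian is $\Delta_H+2\langle\rho,\nabla_H\rangle$. If $\omega_\nu(b)<\infty$, then $w=e^{-2\langle\rho,H\rangle}f_\tau(b,H)$ is therefore an exact solution of the heat equation on $X$. Put

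$$r_k=e^{2\langle\rho,H\rangle}(u-w),\qquad E_j(b)=\int_{j-1}^{j+1}\int_{|H-2j\rho|\le\varepsilon j/2}\int_{|Z|\le C_2}|r_k|\,dZ\,dH\,d\tau.$$

Here $C_2$ is chosen so that $\{|Z|\le C_2\}$ contains the unit neighbourhood of $\{|Z|\le1\}$ in $X$.

Equation 11 gives $\int E_j\,db\le Ce^{-cj}$. Hence almost every $b$ satisfies $\omega_\nu(b)<\infty$ and $\sum_je^{cj/2}E_j(b)<\infty$. Fix such a $b$, a point $z_0\in\mathfrak a$, and $R=|z_0|+1$. Constants may now depend on $\nu$, $b$ and $R$.

Interior parabolic estimates bound each derivative of $u-w$ at $(\tau,x)$ by the $L^1$ norm of $u-w$ over $[\tau-1,\tau]$ times the unit ball about $x$. The constants are uniform because $X$ is homogeneous. On that ball, the weight $e^{2\langle\rho,H\rangle}$ varies by a bounded factor. With $z=t(H-2\tau\rho)$, we obtain for large $\tau$

$$\|r_k(\tau)\|_{C^2(\mathcal U)}\le Ce^{-c\tau},\qquad\mathcal U=\{(z,Z):|z|\le R,\ |Z|\le1\}.\tag{12}$$

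The powers of $\tau$ caused by rescaling are absorbed into the exponential.

**Step 3: The reduced field is integrable.** Let $m_b$ be the image of $P(y,b)\nu(dy)$ under $\beta(\cdot,b)$. Its mass is $\omega_\nu(b)\in(0,\infty)$. Define

$$F(t,b,z)=t^{-\ell}f_\tau(b,H)=\int\gamma_t(z-ta)\,m_b(da),\qquad\psi_t=F/\gamma.$$

Since $\|\gamma_t-\gamma\|_{C^2}\le Ct$, we have, in $C^2(|z|\le R)$,

$$\psi_t(z)=\int e^{t\langle a,z\rangle-t^2|a|^2/2}\,m_b(da)+O(t).$$

By dominated convergence, $\psi_t\to\omega_\nu(b)$ in $C^2(|z|\le R)$. With $\theta(s)=(s+s^2)e^{Rs-s^2/2}$, it follows that for small $t$,

$$\epsilon(t):=\sup_{|z|\le R}\big(|\nabla\log\psi_t|+|\nabla^2\log\psi_t|\big)\le Ct+C\int\theta(t|a|)\,m_b(da).$$

The bound $\int_0^1\theta(t|a|)\,dt/t\le\int_0^\infty\theta(s)\,ds/s<\infty$ is independent of $a$, which is why no moment assumption is needed. Thus

$$\epsilon(t)\to0\qquad\text{and}\qquad\int_0\epsilon(t)\,\frac{dt}t<\infty.\tag{13}$$

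**Step 4: Solving from infinity.** The gradient of a function of $H$ is its Euclidean gradient along the flats $k\bar nAo$. Motion along these flats obeys $\dot Z=-[\dot H,Z]$. The field $-\nabla\log w$ has

$$\dot H=2\rho-\nabla_H\log f=2\rho+tz-t\nabla\log\psi_t(z).$$

Moreover, $\log u=\log w+\log(1+r_k/f)$, and $f\ge ct^\ell$ on $\mathcal U$. By Eq. 12, the flow in Eq. 1 takes the following form on $\mathcal U$:

$$\dot z=-t^2\nabla\log\psi_t(z)+O_{C^1}(e^{-c\tau}),\qquad\dot Z=L(\tau,z)Z+O_{C^1}(e^{-c\tau}).$$

The matrix $L$ acts on the root space of $-\alpha$ by the scalar $\alpha(2\rho+tz-t\nabla\log\psi_t)$. For large $\tau$ it is positive definite, with bounded derivative in $z$. In backward time, the term $LZ$ therefore decreases $|Z|$.

Let $\eta(\tau)=t^2\epsilon(t)+Ce^{-c\tau}$. Since $t^2\,d\tau=-dt/t$, Eq. 13 shows that $\eta$ is integrable at infinity. Let $(z_T,Z_T)$ be the solution equal to $(z_0,0)$ at time $T$. As long as it stays in $\mathcal U$, backward integration gives

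$$|z_T(\tau)-z_0|\le\int_\tau^\infty\eta,\qquad|Z_T(\tau)|\le Ce^{-c\tau}.\tag{14}$$

So it stays in $\mathcal U$ on $[\tau_1,T]$, for some $\tau_1$ independent of $T$.

Now compare a solution $(z,Z)$ satisfying Eq. 14 with any solution $(\tilde z,\tilde Z)$ in $\mathcal U$. Write

$$L(z)Z-L(\tilde z)\tilde Z=L(\tilde z)(Z-\tilde Z)+\big(L(z)-L(\tilde z)\big)Z.$$

The first term decreases $|Z-\tilde Z|$ in backward time, and the second is $O(e^{-c\tau}|z-\tilde z|)$. Thus $\zeta=|z-\tilde z|+|Z-\tilde Z|$ satisfies $-\dot\zeta\le C\eta\zeta$. By Grönwall's inequality,

$$\zeta(\tau)\le C\zeta(T)\qquad\text{for }\tau\le T,\tag{15}$$

with $C$ independent of $\tau$ and $T$.

By Eq. 14, the solutions started at times $T$ and $T'>T$ differ at time $T$ by $o(1)$ as $T\to\infty$. By Eq. 15 they form a Cauchy family. The limit solves the equation and satisfies Eq. 14, so it has asymptotic data $(b,z_0)$.

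Any other trajectory with these data has $(\tilde z,\tilde Z)\to(z_0,0)$. Letting $T\to\infty$ in Eq. 15 shows that it coincides with ours for large $\tau$. Step 1 extends existence, uniqueness and convergence to all $\tau>0$. This proves (i).

**Step 5: Exactness.** By continuity of translations in $L^1$ and dominated convergence,

$$\iint|F-\omega_\nu\gamma|\,dz\,db\le\|\gamma_t-\gamma\|_1+\iint\|\gamma(\cdot-t\beta(y,b))-\gamma\|_1\,P(y,b)\,db\,\nu(dy)\to0.$$

Together with Lemma 1, this gives

$$\mathrm{TV}\big((\Xi_T)_*(\omega_\nu\otimes\gamma),\,u(T,\cdot)\big)\to0.\tag{16}$$

Apply $\Phi_{T\to\tau}$ and use the almost sure convergence in (i). It follows that $x_{b,z}(\tau)$ has density $u(\tau,\cdot)$. By (F3),

$$\mathbb E\int_0^1|\dot x_{b,z}|\,d\tau=\int_0^1\|\nabla u(\tau,\cdot)\|_1\,d\tau<\infty.$$

Hence the limit $S_\nu$ exists almost surely. Its law is the weak limit of $u(\tau,\cdot)$, namely $\nu$. This proves (ii).

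**Step 6: Invertibility and equivariance.** A curve has at most one pair of asymptotic data. Indeed, two pairs give $d(ke^{2\tau\rho}o,k'e^{2\tau\rho}o)=O(\sqrt\tau)$. This distance is convex in $\tau$ and vanishes at $0$, so it vanishes identically. Since $\rho$ is regular, $kM=k'M$, and then $z=z'$.

If $\nu$ is smooth and positive, so is $u$ on $[0,\infty)\times X$. A trajectory is then determined by its value at $\tau=0$, so $S_\nu$ is injective. The image of this injective Borel map is Borel, and it has full measure by (ii). This proves (iii).

Finally, write $gk=k'e^an$ with $n\in N$. Then $gke^Ho=k'e^{a+H}(e^{-H}ne^H)o$, and $e^{-H}ne^H\to e$ as $\sigma(H)\to\infty$. So $gx_{b,z}$ is a trajectory for $g_*\nu$ with data $(gb,z)$. Uniqueness gives (iv). □

### A.3. Proof of Theorem 2 (Smoothness at Infinity)

We first make Eq. 12 uniform in $k$. Consider a point mass at $y$, and let $(\tau,H,Z)$ lie in the domain of integration of $E_j$.

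If $|y|\le\varepsilon j/2$, then $(b,H)\in\mathcal G_j$ for every $b$, and Eq. 10 gives $|r_k|\le Ce^{2|\rho||y|-cj}$. If $|y|>\varepsilon j/2$, boundedness of $h_\tau$ and $p_\tau$ gives $|r_k|\le Ce^{Cj}+Ce^{2|\rho||y|}$. In both cases $|r_k|\le Ce^{C_3|y|-cj}$. By linearity, for any signed measure $\mu$,

$$|r_k^\mu|\le Ce^{-cj}\int e^{C_3|y|}\,|\mu|(dy).\tag{17}$$

In particular, Theorem 1(i) holds for every $b$ when $\nu$ is regular.

Differentiating $r_k^\nu$, $F$ or $\omega_\nu$ in $k$ along left translations replaces $\nu$ by a Killing derivative of $\nu$. Hence $\omega_\nu$ is smooth, and $F$ is smooth up to $t=0$ with $F(0,b,z)=\omega_\nu(b)\gamma(z)$. Positivity of $\omega_\nu$ follows from $P>0$.

By Eq. 17 and interior estimates, every derivative in $(t,k,z)$ of $U-F=t^{-\ell}r_k|_{Z=0}$ is $O(e^{-c/t^2})$ for bounded $z$. So $U$ extends smoothly to $t=0$, with the value $\omega_\nu\gamma$. The smooth function $\nabla_z\log(U/\gamma)$ vanishes at $t=0$, so its quotient by $t$ is smooth. The tensor $t^{-3}g_H^{-1}$ vanishes to infinite order there. Thus the field in Eq. 4 is smooth.

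By continuous dependence, the solution started at $t=0$ is the limit of those started from the same $(b,z)$ at times $t\downarrow0$. By Theorem 1(i), this limit is $x_{b,z}$.

For $\tau\le1$, regularity gives $ce^{-C|x|^2}\le u\le C$. By (F3), $|\nabla\log u|\le C\tau^{-1/2}(1+|x|)$. This bound is integrable in time, so $\Phi_{T\to0}$ is also a diffeomorphism of $X$.

On $\{|z|<R\}$, the map $S_\nu$ is the composition of the flow of Eq. 4 up to a small time $t_0(R)$, the polar chart, and $\Phi_{1/(2t_0^2)\to0}$. It is therefore an injective local diffeomorphism there, for every $R$. Its image is open, and has full measure by Theorem 1(ii). The image is not all of $X$, because $X$ is contractible and the closed manifold $B$ is not. □

### A.4. Proof of Theorem 3 (Prior Mismatch)

The flows are diffeomorphisms, so the left side equals

$$\mathrm{TV}(Q,u^\mu(T))+\mathrm{TV}(Q,u^\nu(T))\ge\mathrm{TV}(u^\mu(T),u^\nu(T)).$$

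The Markov kernel $P(x,b)\,db$ maps $u^\mu(T)$ to $\omega_\mu$ and $u^\nu(T)$ to $\omega_\nu$, and it contracts total variation. This proves the inequality.

Let $L=\max\omega_\nu$. Then $\omega_{g_*\nu}\le LP(go,\cdot)$, so

$$\int\min(\omega_\nu,\omega_{g_*\nu})\,db\le L\int P(go,b)^{1/2}\,db.$$

The last integral is the ground spherical function, which vanishes at infinity.

Finally, Eq. 16 for the point mass at $o$ shows that $h_T(o,\cdot)$ is within $o(1)$ of $(\Xi_T)_*(db\otimes\gamma)$ in total variation. Since $\Phi^\nu_{T\to0}\circ\Xi_T\to S_\nu$ pointwise, the output converges weakly to $(S_\nu)_*(db\otimes\gamma)$. This measure has density $\nu(x)/\omega_\nu(b(x))$, because $S_\nu$ is injective and carries $\omega_\nu\otimes\gamma$ to $\nu$. □

## B. Convergence Guarantees and Further Geometries

### B.1. Truncating the Continuous Spectrum

Let $u^\Lambda$ be Eq. 2 restricted to $|\lambda|\le\Lambda$. Let $S^\Lambda_\nu$ be the map obtained by using $u^\Lambda$ in steps 2 and 3 of Section 4.6.

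**Theorem 4** (Truncation Error)**.** *Let $\nu$ be regular and $R>0$. For all large $\Lambda$, the map $S_\nu^\Lambda$ is well defined on $\{|z|\le R\}$, and for every $m$,*

$$\sup_{b\in B,\ |z|\le R}d\big(S^\Lambda_\nu(b,z),S_\nu(b,z)\big)\le C_{\nu,R,m}\,\Lambda^{-m}.$$

*Proof.* Truncation is a spectral projection of $\Delta$, so it commutes with every product $D$ of Killing fields. The spectral theorem gives

$$\|\Delta^iD(u-u^\Lambda)(\tau)\|_2\le\Lambda^{-2m}e^{-\tau\Lambda^2}\|\Delta^{i+m}D\nu\|_2.$$

The right side is finite because $\Delta$ is a quadratic expression in Killing fields. By Sobolev embedding, all covariant and time derivatives of $D(u-u^\Lambda)$ are $O(\Lambda^{-m}e^{-\tau\Lambda^2})$, uniformly on $X$.

For $|z|\le R+1$ and $t\le t_0$ small, the weight in Eq. 3 is at most $t^{-\ell}e^{5|\rho|^2\tau}$. Once $\Lambda^2\ge5|\rho|^2+2$, every derivative of $U-U^\Lambda$ is therefore $O(\Lambda^{-m}e^{-\tau})$ there. As $U$ is bounded below, $U^\Lambda$ is positive for large $\Lambda$. The truncated field in Eq. 4 is then smooth up to $t=0$, and within $O(\Lambda^{-m})$ of the exact field.

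For $0\le\tau\le1/(2t_0^2)$, the exact trajectories stay in a compact set, near which $u$ is bounded below. The two fields in Eq. 1 again differ by $O(\Lambda^{-m})$ there. Grönwall's inequality on the two intervals completes the proof. □

### B.2. Convex Cocompact Hyperbolic Manifolds

Let $\mathcal M=\Gamma\backslash\mathbb H^n$ be non-compact, with $\Gamma\subset G$ torsion-free and convex cocompact. The domain of discontinuity $\Omega\subset B$ has full measure (Sullivan, 1979). The group acts freely and properly discontinuously on $\mathbb H^n\cup\Omega$, and $\mathcal M$ has bounded geometry.

For a probability measure $\nu$ on $\mathcal M$, let $\tilde\nu$ be its $\Gamma$-invariant lift. The measure $\omega_{\tilde\nu}\,db$ is the sum of the translates of the harmonic measure of $\tilde\nu$ restricted to a fundamental domain. It therefore descends to a probability measure $\omega_\nu$ on the conformal boundary $\Gamma\backslash\Omega$. A curve has asymptotic data $(\Gamma b,z)$ if one of its lifts has data $(b,z)$.

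**Theorem 5** (Sampling from the Conformal Boundary)**.** *Parts (i)–(iii) of Theorem 1 hold for every probability measure on $\mathcal M$, with $B$ replaced by $\Gamma\backslash\Omega$ and with $\Xi_T$ defined using a Borel fundamental domain in $\Omega$.*

*Proof.* The lifted solution is the heat flow of $\tilde\nu$. Let $J\subset\Omega$ be a closed cap having an open neighbourhood $\mathcal V$ in $\mathbb H^n\cup\Omega$ that is disjoint from its other translates. Then $\tilde\nu(\mathcal V)\le1$ and $\int_J\omega_{\tilde\nu}\,db\le1$. Equation 11 applies to $\tilde\nu|_{\mathcal V}$.

For $y=go\notin\mathcal V$ and $b\in J$, the Gromov product $\frac12(|y|+\beta(y,b))$ is bounded by a constant depending on $J$ and $\mathcal V$. Equivalently, $|\pi(g^{-1}k)v|\ge c\|\pi(g^{-1}k)\|$. For large $H$, Eq. 7 then gives

$$\kappa(g^{-1}ke^H\bar n)=H-\beta(y,b)+O(e^{-H}),\qquad H-\beta(y,b)\ge H-C.$$

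Hence Eq. 10 holds for all these $y$ and $b$ whenever $|H-2j\rho|\le\varepsilon j/2$. Its error is proportional to $P(y,b)$, so it can be integrated against $\tilde\nu(dy)\,db$. We obtain $\int_JE_j\,db\le Ce^{-cj}$.

Countably many such caps cover $\Omega$. Steps 2–4 of Appendix A.2 therefore apply to almost every $b\in\Omega$, while Step 1 applies on $\mathcal M$ by (F3). Asymptotic data are $\Gamma$-equivariant by Step 6. This proves (i).

Let $J'$ be a compact subset of the fundamental domain in $\Omega$. By proper discontinuity, it has a neighbourhood disjoint from its other translates. So $\Xi_T$ is injective into $\mathcal M$ on $J'\times\{|z|\le R\}$ for large $T$. Cover $J'$ by finitely many caps. The estimates above, together with the dominated convergence argument of Step 5, show that the pullback of $u(T,x)\,dx$ converges in $L^1$ to $\omega_{\tilde\nu}\otimes\gamma$ on this set.

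Such sets carry mass arbitrarily close to one, so Eq. 16 holds on $\mathcal M$. The remaining arguments of Steps 5 and 6 now give (ii) and (iii). □
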